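# On Efficiency of List Estimators of Multivariate Location: A Sharp Threshold for Contaminated Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate median is usually standardized so that correlation does not damage its efficiency, and it resists at most 50% contamination. Beyond that level one may report a short list of points, one of which should be near the centre. We determine when the benefit of standardization can be kept. The data are $n$ observations from a $d$-variate normal scale mixture with unknown location and scatter, and the logarithm of the mixing variable is tight. We let $d/n\to\gamma>0$, and an adversary who sees the data replaces all but a fixed fraction $\alpha$ of them. If $\gamma<\alpha^2$, an affine equivariant list of $\lfloor1/\alpha\rfloor$ points has bounded Mahalanobis error. If $\gamma>\alpha^2$, then for lists of this or any larger fixed length, the minimax median squared error over scatter matrices with condition number at most $\kappa$ has exact order $\min(\kappa,d)$. In that case no procedure, equivariant or not, gains more than a constant factor over the better of two crude ones: ignoring the correlations, and reporting randomly chosen observations. Further, if $\gamma>\alpha^{1+1/t}$ for a positive integer $t$, bounded error for all scatter matrices requires a list whose length is at least of order $d^t$.

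**Keywords and phrases:** affine equivariance, breakdown point, list decoding, Mahalanobis distance, minimax rate, transformation-retransformation technique.

## 1 Introduction

The spatial median loses efficiency when the variables are correlated. The transformation-retransformation (TR) technique repairs this by standardizing the data first (see Chakraborty et al. [5]). Dhar and Chaudhuri [10] asked which affine equivariant estimator best combines efficiency with a 50% breakdown point. Their comparisons, made for elliptic distributions with exponential and polynomial tails, mostly favour the TR spatial median. Those comparisons keep the dimension $d$ fixed as $n\to\infty$, and they measure efficiency on clean data. They leave open whether standardization can deliver its benefit when the outliers are actually present and $d$ is comparable with $n$.

Finite sample breakdown points depend on the dimension (see Lopuhaä and Rousseeuw [17], Zuo [23], Davies and Gather [9]), but they do not measure the size of the error. For normal data, Chen et al. [7] bounded the Mahalanobis error of Tukey's median when the contamination and $d/n$ are small. Peng and Neykov [20] studied minimax rates for a constrained normal mean as the contamination approaches 50%. Chen and Cherapanamjeri [8] showed that affine equivariance can cost a factor $\sqrt d$ if only two moments are assumed. That conclusion does not apply to the normal model.

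When the fraction $\alpha$ of good observations is below $1/2$, no single point can be guaranteed to be near the centre. One can still ask for a short list containing such a point (see Balcan et al. [1], Charikar et al. [6], Diakonikolas et al. [12]). The following table places our results among the known guarantees.

Table 1: Bounded Mahalanobis error for contaminated normal data

| Scatter | Good fraction | Sample size | Length of list |
|---|---|---|---|
| Known | Any $\alpha$ | Of order $d/\alpha$ | $O(1/\alpha)$ (Charikar et al. [6]) |
| Unknown | $\alpha>4/5$ | A large multiple of $d$ | 1 (Chen et al. [7]) |
| Unknown | Any $\alpha$ | $d^{\mathrm{poly}(1/\alpha)}$, with a polynomial time algorithm | Free of $d$ (Ivkov and Kothari [15]) |
| Unknown | Any $\alpha$ | $\lim n/d>\alpha^{-2}$ | $\lfloor1/\alpha\rfloor$ suffices (Theorem 2) |
| Unknown | Any $\alpha$ | $\lim n/d<\alpha^{-1-1/t}$, $t=1,2,\dots$ | At least of order $d^t$ (Theorem 3) |

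In this article, we find the order of the minimax error on both sides of $n=d/\alpha^2$, for every fixed $\alpha\in(0,1)$ and every bound on the condition number of the scatter matrix. Above this sample size, an unknown scatter matrix costs only a constant factor. Below it, standardization gains only a constant factor in the worst case, and for unrestricted scatter the whole sample is worth no more than a bounded number of clean observations. This is so even for $d/\alpha<n<d/\alpha^2$, where the good observations alone would determine the scatter matrix up to a constant factor. To our knowledge, neither the threshold for lists nor the rate below it has appeared in the literature.

## 2 Comparison among list estimators of multivariate location

Fix $\alpha\in(0,1)$, and let $n\to\infty$ with $d/n\to\gamma\in(0,\infty)$. The clean sample $X=(X_1,\dots,X_n)$ is given by
$$X_i=\theta+\lambda_i\Sigma^{1/2}Z_i .$$
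Here $\Sigma$ is positive definite, the $Z_i$ are i.i.d. $N(0,I_d)$, and the $\lambda_i>0$ are i.i.d. and independent of the $Z_i$. The law of $\lambda_1$ may depend on $n$. **We assume throughout that the laws of $\log\lambda_1$ form a tight family.**

This covers the normal distribution. It covers the polynomial tail densities proportional to $(1+|x|^2)^{-k}$ with $2k-d>0$ fixed, including the Cauchy density, since then $\lambda_1^{-2}\sim\chi^2_{2k-d}$. It also covers the exponential power densities proportional to $\exp(-|x|^{2k}/2)$ with fixed $0<k\le1$. These are normal scale mixtures by complete monotonicity, and $\lambda_1\to1$ in probability after a rescaling that depends on $d$.

A *contaminated sample* is any $Y=(Y_1,\dots,Y_n)$ with $Y_i=X_i$ for at least $\alpha n$ indices. It may depend on $\theta$, $\Sigma$, $X$ and further randomness. A *list estimator* of length $L$ is a measurable function $T=(T_1,\dots,T_L)$ of $Y$ and, if it is randomized, of an independent auxiliary variable. Its error is
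$$\mathrm{err}(T)=\min_{l\le L}\|T_l-\theta\|_\Sigma,\qquad \|x\|_\Sigma^2=x^T\Sigma^{-1}x .$$
Let $R_n(\kappa,L)$ be the infimum of those $r$ for which some list estimator of length $L$ satisfies $P(\mathrm{err}(T)\le r)\ge1/2$ for all $\theta$, all $\Sigma$ with condition number at most $\kappa$, and all contaminated samples. Our main result is the following.

**Theorem 1:** *Fix $L\ge\lfloor1/\alpha\rfloor$. For all large $n$, uniformly in $1\le\kappa\le\infty$,*
$$R_n^2(\kappa,L)\asymp\begin{cases}1&\text{if }\gamma<\alpha^2,\\ \min(\kappa,d)&\text{if }\gamma>\alpha^2.\end{cases}$$
*The implied constants depend only on $\alpha$, $\gamma$, $L$ and the family of laws of $\lambda_1$.*

The mean of a clean normal sample has squared error close to $\gamma$. The best efficiency that can be guaranteed relative to it is therefore of order $1$ in the first case and of order $1/\min(\kappa,d)$ in the second. The rate $\kappa$ is attained by a procedure that uses only Euclidean distances, and the rate $d$ by choosing observations at random.

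### 2.1 Results related to samples above the threshold

Let $\gamma<\alpha^2$ and $L=\lfloor1/\alpha\rfloor$. Choose $\alpha_0\in(1/(L+1),\alpha)$ and $\delta\in(0,1)$ with $(1-\delta)\alpha_0^2>\gamma$, and put
$$h=\lceil\alpha_0n\rceil,\qquad p=h^2/n,\qquad \vartheta=(1/\alpha_0-1)/L<1 .$$
For an index set $A$, an affine function $\phi$ on $R^d$ and a constant $K\ge\alpha_0^{-1/2}$, define
$$\|\phi\|_A^2=\frac1n\sum_{i\in A}\phi(Y_i)^2,\qquad \mathcal E(A,K)=\{x:|\phi(x)|\le K\|\phi\|_A\text{ for all affine }\phi\}.$$
The set $\mathcal E(A,K)$ is closed and convex. Call a set $S$ of $h$ indices *regular* if its points affinely span $R^d$ and the following conditions hold.

(R1) If $A\subset S$ and $|A|\ge(1-\delta)p$, then $\|\phi\|_S\le K\|\phi\|_A$ for all affine $\phi$.

(R2) If $A_1,\dots,A_\ell\subset S$ satisfy $|A_a|<(1-\delta)p$ and $\sum_a(1-|A_a|/p)\le\vartheta$, then $\sum_a\|\phi_a\|_{A_a}^2\ge K^{-2}$ for all affine $\phi_1,\dots,\phi_\ell$ with $\sum_a\phi_a\equiv1$.

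We show in the Appendix that, for every $Y$, the regular sets can be divided into $L$ classes so that the sets $\mathcal E(S,K^2)$ within each class have a common point. Take the first such division in a fixed enumeration.

Let $T_0$ be any affine equivariant location estimator, for instance the mean or the TR spatial median. For each nonempty class, report the common point nearest to $T_0(Y)$ in the metric of the sample covariance matrix of $Y$. For an empty class, report $T_0(Y)$. Regularity is an affine invariant property, so the resulting list $T$ is affine equivariant.

**Theorem 2:** *Let $\gamma<\alpha^2$ and $M>0$. There are constants $K$ and $C$ such that the above list of length $\lfloor1/\alpha\rfloor$ has the following properties, with probability tending to one uniformly in $\theta$ and $\Sigma$.*

*(a) $\mathrm{err}(T(Y))\le C$ simultaneously for all contaminated samples $Y$.*

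*(b) If $\|T_0(X)-\theta\|_\Sigma\le M$, every entry of $T(X)$ equals $T_0(X)$.*

By (b), the list can be made to coincide with the sample mean on clean normal data, with probability tending to one. A shorter list cannot satisfy (a) in general: if $(L'+1)\lceil\alpha n\rceil\le n$, the data may contain $L'+1$ distant clusters, each of which could be the good one, and a list of length $L'$ misses one of them.

The proof combines the counting argument behind Johnson's bound [16] with a weighted form of the colouring arguments of Lovász [18] and Wilf [22]. It also uses a determinant inequality of the type found in Bennett et al. [2].

### 2.2 Results related to samples below the threshold

The next theorem applies to all list estimators. They need not be equivariant, they may be randomized, and they may use the law of $\lambda_1$.

**Theorem 3:** *Let $t$ be a positive integer with $\gamma>\alpha^{1+1/t}$, and let $\eta>0$. There are constants $c,\kappa_0>0$ such that the following holds for all large $n$, all finite $\kappa\ge\kappa_0$ and all $L\le cd^t$. For every list estimator of length $L$, there are $\theta$, $\Sigma$ with condition number $\kappa$, and a contaminated sample for which*
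$$P\left(\mathrm{err}^2(T)\le c\min\{\kappa,\;d/L^{1/t}\}\right)\le\eta .$$

Thus, for unrestricted scatter, the length needed for bounded error jumps from at most $\lfloor1/\alpha\rfloor$ to at least order $d$ when $\gamma$ passes $\alpha^2$. It is at least of order $d^2$ when $\gamma$ passes $\alpha^{3/2}$, and so on.

In the proof, the data concentrate near a number of order $d$ of mutually orthogonal hyperplanes, all at a fixed distance from the origin. The points near any $t$ of them look like a genuine sample from the model. An accurate candidate must lie close to those $t$ hyperplanes, but a point close to many of them is far from the origin. The main difficulty is to show that all the remaining hyperplanes are invisible in such a subsample. The following theorem does this.

**Theorem 4:** *Let $0<b<1$ and $0<c_1<c_2<1/b$. There are an integer $m\ge2$, constants $s_0\in(0,1)$ and $C$, and probability laws on $R^m$ of the form*
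$$P_{s,\tau}=b\,N\big(se_1,\mathrm{diag}(\tau^2,1-b,\dots,1-b)\big)+(1-b)P'_{s,\tau},\qquad 0\le s\le s_0,\ 0<\tau\le s_0,$$
*with the following property. Let $D>m$ and $c_1D\le h\le c_2D$. Let $W$ have independent rows with laws $P_{s_1,\tau},\dots,P_{s_h,\tau}$, and let $W'$ have $h$ independent $N(0,(1-b)I_m)$ rows. Independently, let $Z$ be an $h\times(D-m)$ standard normal matrix and $O$ a Haar distributed $D\times D$ orthogonal matrix. Then the total variation distance between $[W,Z]O$ and $[W',Z]O$ is at most $C/D$.*

The rate $1/D$ allows the theorem to be applied a number of times proportional to $d$. Bickel et al. [3] and Montanari and Zhou [19] showed that normal samples of proportional dimension have strongly non-normal projections. Hiding a direction by matching moments is a device of Diakonikolas et al. [11]. Here a narrow component of large weight prevents the first coordinate from having normal kurtosis. The other $m-1$ coordinates compensate for this.

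## 3 Some Concluding Remarks

In fixed dimension, the TR technique removes the effect of correlation from the efficiency of a median. Theorem 1 shows how far any such technique can go under contamination in proportional dimension. For $\gamma<\alpha^2$ the effect can be removed up to a constant factor, even when most of the data are bad. For $\gamma>\alpha^2$ it persists in full, until the error reaches that of a single observation.

Several questions remain. We have not treated $\gamma=\alpha^2$ or tracked the constants near it. We do not know whether the exponents $t$ in Theorem 3 are best possible for long lists. The exponential power family with $k>1$ is not covered. Our lower bound uses outliers that depend on the good observations, and the threshold may differ for independent outliers; such a separation is known in mean testing (see Canonne et al. [4]). Finally, the estimator of Section 2.1 examines exponentially many subsets, and we make no claim about efficient computation.

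## 4 Appendix: Proofs

Below, $c$ and $C$ denote positive constants free of $n$ and $\kappa$, which may change from line to line. For a matrix, $\|\cdot\|$ is the Frobenius norm.

Put $x_i=\lambda_iZ_i$ and $\mathcal I=\{i:1/B\le\lambda_i\le B\}$. By tightness, the proportion of indices outside $\mathcal I$ is below any prescribed positive number, with probability tending to one, once the constant $B$ is large. The usual bound on the largest singular value of a normal matrix gives, with probability tending to one,
$$\sum_{i\in\mathcal I}(u^Tx_i)^2\le Cn|u|^2\quad\text{for all }u\in R^d. \tag{1}$$

**Proof of Theorem 1:** We use Theorems 2 and 3, which are proved below.

We first show that $R_n\ge c$ for every $\gamma$. Take $\Sigma=I$ and $\theta\sim N(0,I)$, and replace by zero the observations outside $\mathcal I$. This is permitted with probability tending to one; otherwise leave the sample unchanged. Given the $\lambda_i$ and the observations in $\mathcal I$, the law of $\theta$ is spherical normal with coordinate variance at least $(1+B^2n)^{-1}$. Any $L$ balls of radius $c$ therefore have posterior probability at most $L\,P\{\chi^2_d\le c^2(1+B^2n)\}$, which tends to zero if $c^2B^2<\gamma$.

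Together with Theorem 2, this settles the case $\gamma<\alpha^2$. For $\gamma>\alpha^2$, it gives the lower bound when $\kappa<\kappa_0$. When $\kappa\ge\kappa_0$, apply Theorem 3 with $t=1$, $\eta=1/4$ and condition number $\min(\kappa,d)$.

It remains to prove that $R_n^2\le C\min(\kappa,d)$. We may take $L=\lfloor1/\alpha\rfloor$. Fix $\alpha_0\in(1/(L+1),\alpha)$ and put $h=\lceil\alpha_0n\rceil$. With probability tending to one, $\max_i|Z_i|\le2\sqrt d$, and every contaminated sample retains a set $S\subset\mathcal I$ of $h$ clean observations.

Each observation in $S$ has error at most $2B\sqrt d$. A list of $L$ observations drawn independently and uniformly misses $S$ with probability at most $(1-\alpha_0)^L<\{L/(L+1)\}^L\le1/2$. Hence $R_n^2\le Cd$.

For the other bound we use the idea of resilience from Steinhardt et al. [21]. Choose $\delta'\in(0,\alpha_0)$ with $(L+1)\alpha_0-\binom{L+1}2\delta'>1$. Write $\bar Y_A$ for the mean over $A$, and for a set $S'$ of $h$ indices let
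$$\rho(S')=\max\{|\bar Y_A-\bar Y_{S'}|:A\subset S',\ |A|\ge\delta'n\}.$$
Choose $S_1,S_2,\dots$ successively, each minimizing $\rho$ among the sets that share fewer than $\delta'n$ indices with every earlier one. By Bonferroni's inequality this stops after at most $L$ steps. Report the means $\bar Y_{S_j}$.

For the first $j$ with $|S\cap S_j|\ge\delta'n$, we have $\rho(S_j)\le\rho(S)$, and so $|\bar Y_{S_j}-\bar Y_S|\le2\rho(S)$. By (1), both $\rho(S)$ and $|\bar Y_S-\theta|$ are at most $C$ times the square root of the largest eigenvalue of $\Sigma$. Hence $\|\bar Y_{S_j}-\theta\|_\Sigma^2\le C\kappa$. $\square$

**Proof of Theorem 2:** We split the proof into four steps.

*Step 1: The required division exists.* Take a maximal family $S_1,\dots,S_N$ of regular sets whose pairwise intersections have fewer than $(1-\delta)p$ elements. Put $a_{jj}=0$, and $a_{jl}=1-|S_j\cap S_l|/p>0$ for $j\ne l$. The Cauchy-Schwarz inequality gives $|\sum_jw_j1_{S_j}|^2\ge p(\sum_jw_j)^2$ for all real $w_j$. Equivalently,
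$$\sum_{j,l}a_{jl}w_jw_l\le(n/h-1)\sum_jw_j^2 .$$
Since $n/h-1\le L\vartheta$, the Perron-Frobenius theorem provides positive $w_j$ with $\sum_la_{jl}w_l\le L\vartheta w_j$ for all $j$.

Divide $\{1,\dots,N\}$ into $L$ possibly empty groups so as to minimize the sum of $a_{jl}w_jw_l$ over pairs in the same group. Moving one index cannot decrease this sum. Hence each $j$ in a group $G$ satisfies
$$\sum_{l\in G}a_{jl}w_l\le\frac1L\sum_la_{jl}w_l\le\vartheta w_j .$$
For the index $j\in G$ with the smallest $w_j$, it follows that $\sum_{l\in G}a_{jl}\le\vartheta$.

If $|G|\ge2$, apply (R2) for $S_j$ to the sets $A_l=S_j\cap S_l$, $l\in G\setminus\{j\}$. On the space of tuples $(\phi_l)$ with constant sum, that constant is a linear functional bounded by $K(\sum_l\|\phi_l\|^2_{A_l})^{1/2}$. By the Hahn-Banach theorem it extends to all tuples as $\sum_lF_l(\phi_l)$, with $|F_l(\phi)|\le K\|\phi\|_{A_l}$.

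Tuples whose only nonzero entries are $\phi$ and $-\phi$ show that the $F_l$ coincide. The tuple $(1,0,\dots,0)$ shows that $F_l(1)=1$. Their common value is therefore evaluation at a point, and this point lies in $\mathcal E(S_l,K)$ for every $l\in G$. If $G=\{j\}$, the mean over $S_j$ lies in $\mathcal E(S_j,K)$, because $K^2\ge n/h$.

By maximality, any regular $S$ shares at least $(1-\delta)p$ indices with some $S_l$. Then (R1) for $S_l$ gives $\|\phi\|_{S_l}\le K\|\phi\|_S$, so that $\mathcal E(S_l,K)\subset\mathcal E(S,K^2)$. Assigning $S$ to the group of $l$ gives the required division.

*Step 2: A uniform inequality.* Condition on the $\lambda_i$. Fix $\ell$, a subspace $Q\subset R^\ell$, a finite family $\Pi$ of linear maps on $R^\ell$, and $\delta_1>0$. Put $p_1=d+\delta_1n$. Call an assignment $(\pi_i)_{i\in\mathcal I}$ of members of $\Pi$ *admissible* if
$$\sum_i\dim\pi_iV\ge p_1\dim V\quad\text{for every subspace }V\subset Q .$$
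We claim that, with probability tending to one,
$$\sum_i|\pi_i(Ux_i+v)|^2\ge c\Big(n\|U\|^2+\sum_i|\pi_iv|^2\Big) \tag{2}$$
for all admissible assignments, all linear $U:R^d\to Q$ and all $v\in R^\ell$. This is trivial if $Q=\{0\}$, so let $k=\dim Q\ge1$.

We first show that every admissible assignment satisfies
$$\prod_i\det(I+\pi_i\Lambda\pi_i^T)\ge C^{-n}\det(I+\Lambda)^{p_1} \tag{3}$$
for all positive semidefinite $\Lambda$ on $Q$. Given an ordered orthonormal basis $(u^0_j)$ of $Q$, let $J_\pi$ be the set of $j$ for which $\pi u_j^0$ is outside the span of $\pi u^0_1,\dots,\pi u^0_{j-1}$. For bases $(u_j)$ near $(u_j^0)$, the Gram determinants of $(\pi u_j)_{j\in J}$, $J\subset J_\pi$, are bounded away from zero. Finitely many such neighbourhoods cover all orthonormal bases.

Write $\Lambda=\sum_j\mu_ju_ju_j^T$ with $\mu_1\ge\dots\ge\mu_k\ge0$, and choose one of these neighbourhoods containing $(u_j)$. The Cauchy-Binet formula gives
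$$\det(I+\pi\Lambda\pi^T)\ge C^{-1}\prod_{j\in J_\pi}(1+\mu_j).$$
Admissibility, applied to the span of $u_1^0,\dots,u_r^0$, gives $\sum_i|J_{\pi_i}\cap\{1,\dots,r\}|\ge p_1r$ for each $r\le k$. Summation by parts against the decreasing sequence $\log(1+\mu_j)$ proves (3).

By (1) and the triangle inequality, (2) follows if its left side is at least $\zeta^2n\|U\|^2$ for some constant $\zeta\in(0,1/2)$. For the rest of this step, $C$ is free of $\zeta$. Fix an admissible assignment. Suppose that (1) holds and that the left side of (2) is below $\zeta^2n$ at some $(U_0,v_0)$ with $\|U_0\|=1$.

The vector $(\pi_iv_0)_i$ then has norm at most $C\sqrt n$, and it lies in a fixed space of dimension at most $\ell$. It is therefore within $\zeta\sqrt n$ of $(\pi_iv)_i$ for some $v$ in a nonrandom set $\mathcal N$ with at most $(C/\zeta)^\ell$ elements. Define
$$H=\sum_{v\in\mathcal N}\int_{\|U\|\ge1/2}\exp\Big\{-\frac1{2\zeta^2}\sum_i|\pi_i(Ux_i+v)|^2\Big\}\,dU .$$
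Integrating only over $\|U-U_0\|\le\zeta$ and using (1), we get $H\ge C^{-n}\zeta^{kd}\omega$, where $\omega$ is the volume of the unit ball of $R^{kd}$.

On the other hand, the $i$-th factor of the integrand has expectation at most $B^\ell\det(I+\pi_iUU^T\pi_i^T/\zeta^2)^{-1/2}$, by a normal integral. Use (3), together with $\det(I+UU^T/\zeta^2)\ge(2\zeta)^{-2}$ for $\|U\|\ge1/2$. After rescaling $U$, this gives
$$EH\le C^n\zeta^{-\ell}\,\zeta^{\delta_1n-k}\,\zeta^{kd}\int\det(I+UU^T)^{-(d+k)/2}\,dU .$$
The last integral is the matrix $t$ normalizing constant $\pi^{kd/2}\prod_{j=1}^k\Gamma(j/2)/\Gamma((d+j)/2)$ (see Gupta and Nagar [14, Chapter 4]). By Stirling's formula it is at most $C^d\omega$.

Markov's inequality now bounds the probability of our supposition by $C^n\zeta^{\delta_1n-k-\ell}$. There are at most $|\Pi|^n$ assignments, so a sufficiently small $\zeta$ proves (2).

*Step 3: Clean subsets of $\mathcal I$ are regular.* By affine equivariance, take $\theta=0$ and $\Sigma=I$. Choose $\delta_1>0$ with $(1-\delta)p\ge d+\delta_1n$ for large $n$. Apply (2) with $\ell=1$, $Q=R$ and $\pi_i=1_{\{i\in A\}}$, and use (1). For the clean sample, all $\phi(x)=u^Tx+v$, and all $A\subset\mathcal I$ with $|A|\ge(1-\delta)p$, we obtain
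$$c(|u|^2+v^2)\le\|\phi\|_A^2\le C(|u|^2+v^2). \tag{4}$$
This gives the spanning property, and it gives (R1) for large $K$.

Now let $A_1,\dots,A_\ell\subset\mathcal I$ be as in (R2), so that $\ell<1/\delta$. Let $\rho_i$ be the projection of $R^\ell$ onto the coordinates $a$ with $i\in A_a$. For a subspace $V\subset R^\ell$, define
$$f(V)=p\dim V-\sum_i\dim\rho_iV .$$
Adjoining a coordinate vector $e_a\notin V$ increases $f$ by at least $p-|A_a|\ge0$. Hence $f(V)\le f(R^\ell)\le\vartheta p$ for all $V$.

Let $V_0$ maximize $f$ among the subspaces of $\mathcal H=\{v:\sum_av_a=0\}$. Then $f(V_0)\ge0$. The value $f(V)$ depends on $V$ only through the dimensions of its coordinate projections. We may therefore take $V_0$ from a finite list fixed in advance.

Let $Q$ be the orthogonal complement of $V_0$ in $\mathcal H$. Let $\pi_i$ be $\rho_i$ followed by the orthogonal projection onto $(\rho_iV_0)^\perp$. These maps belong to a finite family $\Pi$, and only finitely many triples $(\ell,Q,\Pi)$ occur. Whenever $V\cap V_0=\{0\}$,
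$$\sum_i\dim\pi_iV=p\dim V+f(V_0)-f(V_0+V). \tag{5}$$
Taking $V\subset Q$ in (5) shows that the assignment is admissible.

Taking for $V$ the line through a vector $v\notin\mathcal H$ shows that $\pi_iv\ne0$ for at least $(1-\vartheta)p$ indices. Consider the maps in $\Pi$ that are assigned at least $(1-\vartheta)p/|\Pi|$ times. By the pigeonhole principle, their common kernel is contained in $\mathcal H$. Since $\Pi$ has finitely many subfamilies, it follows that $\sum_i|\pi_iv|^2\ge cn(\sum_av_a)^2$ for all $v$.

If $\sum_a\phi_a\equiv1$, we can write $(\phi_a(x))_a=U'x+Ux+v$, where $U'$ maps into $V_0$, $U$ maps into $Q$, and $\sum_av_a=1$. Since $\pi_iU'=0$, inequality (2) gives
$$n\sum_a\|\phi_a\|^2_{A_a}\ge\sum_i|\pi_i(Ux_i+v)|^2\ge cn .$$
This is (R2) for large $K$.

*Step 4: Conclusion.* For large $B$, with probability tending to one, every contaminated sample retains a clean set $S\subset\mathcal I$ of size $h$. This set is regular by Step 3, so some entry $T_l$ lies in $\mathcal E(S,K^2)$. Applying (4) to linear functions gives $|T_l|\le CK^2$, which proves (a).

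Since $(h-p)/n\to\alpha_0(1-\alpha_0)>0$, we may also assume that every set of $h$ indices contains at least $p$ members of $\mathcal I$. For the clean sample and large $K$, the lower bound in (4) then shows that every $\mathcal E(S,K^2)$ contains the ball of radius $M$ about the origin. This proves (b). $\square$

**Proof of Theorem 3:** Choose $b\in(\alpha^{1/t},1)$ with $b^{t+1}<\gamma$, and then $0<c_1<b^t/\gamma<c_2<1/b$. Take $m$ and $s_0$ from Theorem 4. Choose $B$ so that $b^t\liminf_nP(\lambda_1\ge1/B)>\alpha$. Put $s=s_0/B$ and $\tau=\kappa^{-1/2}$, where $\kappa_0$ is large enough that $\tau^2\le\min(s_0^2,1-b)$. Let $q=\lfloor\delta d\rfloor$ for a small constant $\delta>0$ to be chosen.

*Step 1: A sample with many explanations.* Split the coordinates of $R^d$ into $q$ blocks of size $m$ and a remainder of size $d-qm$. Let $f_j$ be the first coordinate vector of block $j$. Draw the $\lambda_i$, and set $s_i=s/\lambda_i$ if $\lambda_i\ge1/B$ and $s_i=0$ otherwise.

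Given the $\lambda_i$, let $V_1,\dots,V_n$ be independent. Each $V_i$ has $q$ independent blocks with law $P_{s_i,\tau}$ and an independent standard normal remainder. Say that $i$ is *marked* in block $j$ if that block of $V_i$ is drawn from the first component of the mixture. With an independent Haar matrix $O$, put
$$Y_i=\lambda_iOV_i .$$

Let $J$ be a uniformly chosen $t$-element subset of $\{1,\dots,q\}$, independent of everything else. Let $S$ be the set of indices marked in every block of $J$, and let $S'=\{i\in S:\lambda_i\ge1/B\}$. Put $D=d-qm+m$. If $\delta$ is small, then with probability tending to one,
$$|S'|\ge\alpha n\quad\text{and}\quad c_1D\le|S|\le c_2D .$$

*Step 2: Each explanation is close to the model.* Let $O_J$ consist of the $tm$ columns of $O$ that belong to the blocks in $J$, and put
$$\mathcal D=\big(J,(\lambda_i)_{i\le n},S,O_J,(Y_i)_{i\in S}\big).$$
Consider a second experiment, indicated by asterisks, which differs only in that all blocks outside $J$ have law $N(0,(1-b)I_m)$.

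Condition on $J$, the $\lambda_i$, $S$, $O_J$ and the blocks in $J$. The other columns of $O$ form a uniformly distributed orthonormal basis of the orthogonal complement of $O_J$. For any $j\notin J$, we may therefore apply an independent Haar rotation to the $D$ coordinates made up of block $j$ and the remainder, without changing the law of $\mathcal D$.

By Theorem 4, replacing block $j$ by its normal counterpart changes this conditional law by at most $C/D$ in total variation, provided $c_1D\le|S|\le c_2D$. This holds whichever of the other blocks have already been replaced. Replacing the blocks one at a time, we find that the distance between $\mathcal D$ and $\mathcal D^*$ is at most $Cq/D+o(1)$. Fix $\delta$ so that this is below $\eta/4$ for large $n$. Couple the two experiments so that $P(\mathcal D\ne\mathcal D^*)\le\eta/4$.

Let $\Gamma$ be diagonal, with entry $\tau^2$ at $f_j$ for $j\in J^*$, entry $1-b$ at all other block coordinates, and entry $1$ on the remainder. Put
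$$\theta=s\sum_{j\in J^*}O^*f_j,\qquad\Sigma=O^*\Gamma O^{*T}.$$
Then $\Sigma$ has largest eigenvalue $1$ and condition number $\kappa$.

For $i\in S'^*$, we have $\lambda_i^*s_i^*=s$. Hence $Y_i^*=\theta+\lambda_i^*\Sigma^{1/2}Z_i$, where the $Z_i$ are independent standard normal vectors given $J^*$, $O^*$, $S^*$ and the $\lambda_i^*$. Define $X_i$ by this formula for every $i$, using fresh normal vectors for $i\notin S'^*$. Given $(\theta,\Sigma)$, the sample $X$ follows the model exactly.

Let $\tilde Y=Y$ if $Y$ agrees with $X$ in at least $\alpha n$ positions, and let $\tilde Y=X$ otherwise. Then $\tilde Y$ is a contaminated sample. For large $n$, the event $\{\mathcal D=\mathcal D^*,\ \tilde Y=Y\}$ has probability at least $1-\eta/2$.

*Step 3: No point serves many explanations.* Put $r^2=c\min\{\kappa,d/L^{1/t}\}$ with $c\le s^2/4$, so that $\tau r\le s/2$. For $x\in R^d$, let
$$N(x)=\{j\le q:x^TOf_j\ge s/2\}.$$
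Suppose that $\mathcal D=\mathcal D^*$ and $\|x-\theta\|_\Sigma\le r$. For $j\in J$, the vector $Of_j$ is an eigenvector of $\Sigma$ with eigenvalue $\tau^2$, so $|x^TOf_j-s|\le\tau r$. Also $\sum_{j\notin J}(x^TOf_j)^2\le|x-\theta|^2\le r^2$. Consequently,
$$J\subset N(x)\quad\text{and}\quad|N(x)|\le t+4r^2/s^2. \tag{6}$$

The set $J$ is independent of $(O,T(Y))$. The probability that some entry of $T(Y)$ satisfies (6) is therefore at most
$$L\Big(\frac{t+4r^2/s^2}q\Big)^t\le\Big\{\frac dq\Big(tc^{1/t}+\frac{4c}{s^2}\Big)\Big\}^t,$$
where we used $L\le cd^t$. This is at most $\eta/2$ for small $c$.

Thus $P\{\mathrm{err}(T(\tilde Y))\le r\}\le\eta$ on average over $(\theta,\Sigma)$. The same bound must hold for some fixed value of $(\theta,\Sigma)$. $\square$

**Proof of Theorem 4:** It suffices to treat large $D$. Fix $b'\in(b,1)$ with $c_3=1-b'c_2>0$. We will choose a small $r_0\le1/4$ and then a small $\varepsilon\le1/2$, both depending only on $b$, $b'$ and $c_2$. The constants $m$ and $s_0$ are chosen last.

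*Step 1: Construction of the laws.* Write $x=(x_1,x')\in R\times R^{m-1}$. Let $P'_{s,\tau}$ have density $1+\chi_1(x_1)+\chi_2(x')$ with respect to $N(0,\mathrm{diag}(1,1-b,\dots,1-b))$. In this step $E$ refers to the latter normal law.

Take for $\chi_1$ a cubic polynomial times $1_{\{|x_1|\le1\}}$, determined by $E\chi_1=0$ and
$$(1-b)E(\chi_1x_1^j)=-b\int y^j\,N(s,\tau^2)(dy),\qquad j=1,2,3 .$$
This linear system is nonsingular. Hence $\sup|\chi_1|\le\varepsilon/2$ if $s_0$ is small. We also require $s_0^2\le\varepsilon$. Provided $E\chi_2=0$, the first three moments of $x_1$ under $P_{s,\tau}$ are $0$, $1-b$ and $0$, and its fourth moment $\mu_4$ is bounded.

Put $u=\{|x'|^2/(1-b)-(m-1)\}/\sqrt{2(m-1)}$. Let $g_m(u)$ be a quadratic polynomial times $1_{\{|u|\le1\}}$, determined by $Eg_m=E(g_mu)=0$ and $E(g_mu^2)=1$. Since $u$ converges in law to $N(0,1)$, the functions $g_m$ are uniformly bounded for large $m$. Set
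$$\chi_2=\frac{3(1-b)^2-\mu_4}{2(m-1)(1-b)^3}\,g_m(u),$$
and take $m$ so large that $\sup|\chi_2|\le\varepsilon/2$.

The function $\chi_2$ is radial and orthogonal to $1$ and $|x'|^2$. It is therefore orthogonal to all polynomials in $x'$ of degree at most three. Moreover, $(1-b)E(\chi_2|x'|^4)=3(1-b)^2-\mu_4$. It follows that
$$P_{s,\tau}\text{ and }N(0,(1-b)I_m)\text{ give the same mean to }|x|^4\text{ and to every polynomial of degree at most }3. \tag{7}$$

*Step 2: Reduction to a second moment.* Let $\psi_i$ and $\bar\psi$ be the densities of $P_{s_i,\tau}$ and $N(0,(1-b)I_m)$ with respect to $N(0,I_m)$. They are bounded. Put $\Psi=\bigotimes_i\psi_i$ and $\bar\Psi=\bar\psi^{\otimes h}$.

For a function $F$ of an $h\times m$ matrix, let $\mathcal AF(G)=E_UF(GU)$, where $G$ is $h\times D$ and $U$ is a uniformly distributed $D\times m$ orthonormal frame. The two laws in the theorem have densities $\mathcal A\Psi$ and $\mathcal A\bar\Psi$ with respect to the standard normal law of $G$.

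For an $m\times m$ contraction $R$, write $\langle f,g\rangle_R=Ef(x)g(y)$, where $x$ and $y$ are jointly normal $N(0,I_m)$ vectors with $Exy^T=R$. Use the same notation for functions of $h$ independent such pairs. Then
$$E(\mathcal AF)^2=E_R\langle F,F\rangle_R,$$
where $R$ is an $m\times m$ corner of a Haar matrix of order $D$. Put $\Delta=-\log\det(I-RR^T)$. On the set of contractions, $R$ has density proportional to $e^{-(D-2m-1)\Delta/2}$ (see Eaton [13, Chapter 7]). We have $\Delta\ge\|R\|^2$ always, and $\Delta\le2\|R\|^2$ when $\|R\|\le1/2$. In particular, the normalizing constant is $O(D^{m^2/2})$.

For positive semidefinite $R$, the quantity $\|f\|_R=\langle f,f\rangle_R^{1/2}$ is the $L^2$ norm of $E\{f(x)\mid z\}$, where $x=R^{1/2}z+(I-R)^{1/2}z'$ with independent standard normal $z,z'$. For general $R$, the singular value decomposition makes $x$ and $y$ conditionally independent given a common normal vector. The Cauchy-Schwarz inequality then gives
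$$|\langle f,g\rangle_R|\le\|f\|_{R_1}\|g\|_{R_2},\qquad R_1=(RR^T)^{1/2},\quad R_2=(R^TR)^{1/2}. \tag{8}$$
The matrices $R$, $R_1$ and $R_2$ have the same norm and the same $\Delta$.

Expand $\Psi=\sum_Ab^{|A|}(1-b)^{h-|A|}\Psi_A$, where $A$ is the set of rows drawn from the first component. Let $\Psi'$ be the part of this sum with $|A|\le b'h$. By Hoeffding's inequality, the omitted weight is at most $e^{-2(b'-b)^2h}$. It is therefore enough to prove that
$$E_R\langle\Psi'-\bar\Psi,\Psi'-\bar\Psi\rangle_R=O(D^{-2}). \tag{9}$$

*Step 3: Large values of $R$.* First let $R$ be positive semidefinite. Let $g$ be the density of $N(\mu,I-\Lambda)$ with respect to $N(0,I)$, where $0\le\Lambda<I$. Then $E\{g(x)\mid z\}$ is the relative density of $N(R^{1/2}\mu,I-M)$, with $M=R^{1/2}\Lambda R^{1/2}$. A normal integral gives
$$\|g\|_R^2=\det(I-M^2)^{-1/2}\exp\{\mu^TR^{1/2}(I+M)^{-1}R^{1/2}\mu\}\le e^{|\mu|^2}\det(I-M^2)^{-1/2}.$$

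Jensen's inequality gives $(v^TRv)^{2j}\le v^TR^{2j}v$ for $|v|\le1$ and $j\ge1$. Apply this to $v=\Lambda^{1/2}w$, with $w$ running over an orthonormal eigenbasis of $\Lambda^{1/2}R\Lambda^{1/2}$. We get $\mathrm{tr}\,M^{2j}\le\mathrm{tr}(\Lambda R^{2j})$. Summing the logarithmic series,
$$\log\|g\|_R^2\le|\mu|^2-\tfrac12\mathrm{tr}\{\Lambda\log(I-R^2)\}.$$

For a row in $A$, we have $|\mu|^2\le\varepsilon$ and $\Lambda=\mathrm{diag}(1-\tau^2,b,\dots,b)$. For any other row, the density is at most $(1+\varepsilon)g$, with $\mu=0$ and $\Lambda=\mathrm{diag}(0,b,\dots,b)$. The sum of these matrices over all rows is at most $\max(|A|,bh)I$. Consequently,
$$\|\Psi_A\|_R^2\le\exp\{2\varepsilon h+\tfrac12\max(|A|,bh)\Delta\},\qquad\|\bar\Psi\|_R^2\le e^{bh\Delta/2}. \tag{10}$$
The same calculation for a single row shows that $\|\psi_i\|_R\le2$ and $\|\bar\psi\|_R\le2$ when $\|R\|\le1/2$.

By (8) and (10), the region $\|R\|\ge r_0$ contributes to (9) at most
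$$CD^{m^2/2}\exp\{2\varepsilon c_2D-\tfrac12(c_3D-2m-1)r_0^2\}.$$
This is exponentially small if $\varepsilon\le c_3r_0^2/(8c_2)$.

In the region $\|R\|<r_0$, the same inequalities show that replacing $\Psi'$ by $\Psi$ changes the integrand by at most
$$5\exp\{-2(b'-b)^2h+2\varepsilon h+r_0^2h\}.$$
This is exponentially small if $2\varepsilon\le r_0^2\le(b'-b)^2/2$.

*Step 4: Small values of $R$.* Write $f^{(j)}$ for the Hermite component of $f$ of degree $j$. By Mehler's formula, $\langle f,g\rangle_R=\sum_j\langle f^{(j)},g^{(j)}\rangle_R$, and the $j$-th term is homogeneous of degree $j$ in $R$. In particular, $\|f^{(j)}\|_R\le\|f\|_R$ for positive semidefinite $R$.

Put $\xi_i=\psi_i-\bar\psi$. Apply (8) and the single row bound at $R/(2\|R\|)$, and use homogeneity. For $f,g\in\{\xi_i,\bar\psi\}$, this gives
$$|\langle f^{(j)},g^{(j)}\rangle_R|\le16\,(2\|R\|)^j. \tag{11}$$
The constants in (11) do not depend on $m$. By (7), $\xi_i^{(j)}=0$ for $j\le3$.

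Let $a=\langle\bar\psi,\bar\psi\rangle_R=\det(I-b^2RR^T)^{-1/2}$, so that $1\le a\le e^{b\Delta/2}$. Put
$$u_i=\langle\xi_i,\bar\psi\rangle_R/a,\qquad v_i=\langle\bar\psi,\xi_i\rangle_R/a,\qquad w_i=\langle\xi_i,\xi_i\rangle_R/a .$$
For $\|R\|\le1/4$, each of these is at most $C_1\|R\|^4$ in absolute value, with $C_1=512$. Hence
$$\begin{aligned}\langle\Psi-\bar\Psi,\Psi-\bar\Psi\rangle_R&=a^h\Big\{\prod_i(1+u_i+v_i+w_i)-\prod_i(1+u_i)-\prod_i(1+v_i)+1\Big\}\\&=a^h\Big\{\sum_iw_i+O\big(h^2\|R\|^8e^{3C_1h\|R\|^4}\big)\Big\}.\end{aligned}\tag{12}$$

We require finally that $3C_1c_2r_0^2\le c_3/4$. On $\|R\|<r_0$ and for large $D$, the product of $a^he^{3C_1h\|R\|^4}$ and the density of $R$ is then at most
$$CD^{m^2/2}e^{-c_3D\|R\|^2/8}.$$
The integral of $\|R\|^j$ against this bound is $O(D^{-j/2})$. So the remainder in (12) contributes $O(h^2D^{-4})=O(D^{-2})$. By (11), the terms of degree $j\ge6$ in $\sum_iw_i$ contribute $O(hD^{-3})=O(D^{-2})$.

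Only the degrees $4$ and $5$ remain. The law of $R$, its norm and the number $a$ are unchanged when $R$ is multiplied on the right by an orthogonal matrix. Inside the expectation we may therefore replace the second argument of $\langle\xi_i^{(j)},\xi_i^{(j)}\rangle_R$ by its average over the orthogonal group of $R^m$.

For $j=5$, this average vanishes by parity. For $j=4$, it is a linear combination of $1$, $|x|^2$ and $|x|^4$, and it is an orthogonal projection of $\xi_i$. By (7), $\xi_i$ is orthogonal to those three functions, so this average vanishes too. This proves (9), and with it the theorem. $\square$
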